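# A short proof of asymptotic normality in single-index Generalized Pareto regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hambuckers, Heuchenne and Lopez (2016) estimate the single-index parameter of a conditional tail index by maximizing a Generalized Pareto pseudo-likelihood over threshold exceedances. We give a simpler proof of their asymptotic normality theorem, with the same rate and limiting covariance. We use a subset of their hypotheses and write out the conditions that their argument leaves implicit. In particular, the second-order tail condition is taken in its uniform form, and the influence function of the scale estimator is almost everywhere continuous. The proof rests on the fact that, on a logarithmic scale, the log-likelihood and its derivatives are globally Lipschitz in the observation. One coupling therefore removes the misspecification from the criterion, the score and the Hessian at once.

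**Key words:** Coupling; Peaks over threshold; Single-index model; Tail index.

**Short title:** Generalized Pareto regression by coupling

## 1 Introduction

The excess of a heavy-tailed response over a high threshold is approximately distributed according to a Generalized Pareto distribution (GPD). With many covariates, the tail index of this distribution is hard to estimate nonparametrically. Hambuckers, Heuchenne and Lopez (2016), HHL in the sequel, let it depend on one linear combination $\theta_0^Tx$, in the manner of Ichimura (1993) and Härdle et al. (1993). Their main result, Theorem 3.2, is the asymptotic normality of a pseudo-likelihood estimator of $\theta_0$, under high-level conditions on the estimators of the link and of the scale.

We know of no proof of this theorem other than the original one. Yoshida (2022) studies a single-index tail model too, but with a different estimator, based on penalized splines. The original proof splits the score into four terms and splits two of them further. It truncates the observations and brackets classes of functions indexed by the threshold. The departure from the GPD is handled term by term, through four moment expansions of Beirlant and Goegebeur (2004).

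In the present paper the departure from the GPD is removed first. We couple each log-excess with an exponential variable independent of the covariates, and show that exchanging the two has a negligible effect, however the nuisance estimators depend on the data. After this exchange, the conditional means that we need are exact, and the threshold no longer appears in any class of functions. One Taylor expansion and one bracketing bound then give the limit. The truncation, the classes indexed by the threshold and the moment expansions all disappear. Apart from elementary probability, we quote only a textbook maximal inequality.

The statement of HHL also includes a case that their argument does not reach: the estimated gradient converges more slowly than $n^{-1/4}$, and entropy is controlled only under the unconditional law of the covariates. We cover this case by a separate elementary lemma, which is not needed otherwise.

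Coupling exceedances with an exact Pareto sample is the method of Bobbia et al. (2019). Bobbia et al. (2020) apply it with covariates and a constant tail index. The separation of a plug-in score into an empirical process and a drift goes back to Andrews (1994) and Newey (1994). The orthogonality that cancels the error in the link is used as in HHL.

Section 2 defines the model and the estimator, and Section 3 gives the assumptions and the theorem. The Appendix contains the proof, followed by a comparison of our assumptions with those printed in HHL.

## 2 The model and the estimator

### 2.1 Exceedances

We observe $m$ independent copies of $(Z,X)$, where $X$ has law $P_X$ on a compact set $\mathcal X\subset\mathbb R^d$ and

$$\mathbb P(Z>z\mid X=x)=z^{-1/\gamma(x)}\delta(z|x),\qquad \gamma(x)=\gamma_{\theta_0}(\theta_0^Tx),$$

with $\delta(\cdot|x)$ slowly varying. Given a threshold $u_x=u_x(m)$, let $p_m=\mathbb P(Z\ge u_X)$ and $k=mp_m$, and let $n$ be the number of exceedances. We shall have $k\to\infty$. Hence $n/k\to1$ in probability, and $n$ and $k$ are interchangeable in rates.

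Write $P_m$ and $E_m$ for probability and expectation given $Z\ge u_X$, and $f_m$ for the density of $X$ under $P_m$. Given $n$, the exceedances are i.i.d. with law $P_m$. Their empirical average is denoted by $\mathbb P_n$. In an integral $P_m\psi$, estimated functions are held fixed.

The excess $Z-u_x$ has GPD scale $\gamma(x)u_x$, which diverges. We measure the excess and its estimated scale in units in which this scale is a fixed function $\sigma(x)$. The excess then becomes

$$Y=\sigma(X)\frac{Z-u_X}{\gamma(X)u_X}=y(X,T),\qquad\text{where}\quad T=\frac{\log(Z/u_X)}{\gamma(X)},\quad y(x,t)=\sigma(x)\frac{e^{\gamma(x)t}-1}{\gamma(x)}.$$

If $W$ is standard exponential, then $y(x,W)$ is exactly GPD$(\gamma(x),\sigma(x))$.

### 2.2 Estimation of $\theta_0$

Let $\{\gamma_\theta:\theta\in\Theta\}$ be a family of link functions, with estimators $\hat\gamma_\theta$, and let $\hat\sigma$ estimate $\sigma$. Put

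$$g(\theta,x)=\gamma_\theta(\theta^Tx),\qquad \hat g(\theta,x)=\hat\gamma_\theta(\theta^Tx),\qquad l(a,b;y)=-\Big(1+\frac1a\Big)\log\Big(1+\frac{ay}{b}\Big).$$

The estimator of HHL is

$$\hat\theta\in\arg\max_{\theta\in\Theta}M_n(\theta),\qquad M_n(\theta)=\mathbb P_n\,l\big(\hat g(\theta,X),\hat\sigma(X);Y\big).$$

Only the ratio $Y/\hat\sigma(X)$ enters, so the choice of units does not affect $\hat\theta$.

The set $\Theta$ is a compact subset of the unit sphere of some norm, and $\theta_0$ lies in its relative interior. Let the columns of a $d\times(d-1)$ matrix $B$ complete $\theta_0$ to a basis. Points near $\theta_0$ are the normalizations of $\theta_0+B\beta$, and we fix a neighbourhood $\Theta_0\subset\Theta$ corresponding to a small closed ball of values of $\beta$. The gradient $\nabla$ and the difference $\hat\theta-\theta_0$ refer to these free coordinates. Other smooth coordinates are reached by the delta method. We write $\dot g=\nabla g(\theta_0,\cdot)$. Statements about derivatives in $\theta$ are made on $\Theta_0$, and all others on $\Theta$.

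## 3 Asymptotic properties

### 3.1 Assumptions

The numbers in parentheses are those of the corresponding assumptions of HHL.

**Assumptions on the tail.**

**Assumption 1** (13). *$\|f_m-\tilde f\|_\infty\to0$ for a bounded density $\tilde f$ on $\mathcal X$.*

**Assumption 2** (14, 15). *As $z\to\infty$, uniformly in $x\in\mathcal X$ and $\lambda\in[1/2,2]$,*

$$\frac{\delta(\lambda z|x)}{\delta(z|x)}=1+\phi(z|x)c(x)\int_1^\lambda t^{\rho(x)-1}dt+o(\phi(z|x)),$$

*where $c$ is bounded, $\rho\le0$, $0<\phi(z|x)\to0$ and $\phi(2z|x)\le(1+o(1))\phi(z|x)$. Moreover, $\inf_xu_x\to\infty$ and $\phi_m:=\sup_x\phi(u_x|x)=o(k^{-1/2})$.*

This is slow variation with remainder (Goldie and Smith, 1987), taken uniformly in $x$. The inequality for $\phi(2z|x)$ is all that we retain of the regular variation of $\phi$.

**Assumptions on the criterion and on the regression functions.**

Let $\tilde E$ denote expectation when $X$ has density $\tilde f$ and $Y$ given $X$ is exactly GPD$(\gamma(X),\sigma(X))$. Set $M(\theta)=\tilde E\,l(g(\theta,X),\sigma(X);Y)$.

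**Assumption 3** (1, 6). *$M(\theta)=M(\theta_0)$ only for $\theta=\theta_0$, and $\Sigma=\nabla^2M(\theta_0)$ is invertible.*

**Assumption 4** (4, 12 i–ii). *The functions $g$ and $\sigma$ take values in a compact subset of $(0,\infty)$. The functions $g$, $\nabla g$, $\nabla^2g$ are Lipschitz in $\theta$, uniformly in $x$. The functions $\gamma$, $\sigma$, $\dot g$ have bounded derivatives in $x$ up to order two.*

**Assumption 5** (10). *$E_m[\dot g(X)\mid\theta_0^TX]=0$.*

**Assumptions on the nonparametric estimators.**

The three estimation errors at $\theta_0$ are

$$h_1=\hat g(\theta_0,\cdot)-\gamma,\qquad h_2=\hat\sigma-\sigma,\qquad h_3=\nabla\hat g(\theta_0,\cdot)-\dot g.$$

**Assumption 6** (3, 8). *$\sup_{\theta,x}|\nabla^j(\hat g-g)|=o_P(1)$ for $j=0,1,2$. Moreover, $\|h_1\|_\infty+\|h_2\|_\infty=O_P(\eta_n)$ and $\|h_3\|_\infty=O_P(\eta_n')$, where $\eta_n^2+\eta_n\eta_n'=o(n^{-1/2})$.*

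**Assumption 7** (9, 11). *With probability tending to one, $h_1$, $h_2$ and the coordinates of $h_3$ belong to a fixed class $\mathcal H$ whose bracketing numbers satisfy $\log N_{[\,]}(\varepsilon,\mathcal H,L_2(P_X))=O(\varepsilon^{-v})$, where $0<v<2$.*

**Assumption 8** (11). *There is a function $\nu(x,y)$, continuous at almost every $y$ for each $x$, such that*

$$\sup_x\big|E_m[\nu(X,Y)\mid X=x]\big|=o(k^{-1/2}),\qquad E_m|\nu(X,Y)|^3=O(1),$$

*and, for every bounded $\varphi(x)$ with bounded derivatives up to order two,*

$$P_m(\varphi h_2)=\mathbb P_n\big[\nu(X,Y)\varphi(X)f_m(X)\big]+o_P(n^{-1/2}).$$

The last display follows by combining the two representations in Assumption 11 of HHL.

### 3.2 Asymptotic normality of $\hat\theta$

Subscripts on $l$ denote partial derivatives. Define

$$\varphi_0=\frac{\dot g}{\sigma(1+\gamma)(1+2\gamma)},\qquad \tilde\eta(x,y)=\dot g(x)\,l_a(\gamma(x),\sigma(x);y)-\nu(x,y)\varphi_0(x)\tilde f(x),$$

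and $V=\tilde E[\tilde\eta(X,Y)\tilde\eta(X,Y)^T]$.

**Theorem 3.1** (HHL, Theorem 3.2). *Under Assumptions 1 to 8, if*

$$m^{-1}p_m^{(v+2)/(v-2)}\to0,\tag{3.1}$$

*then*

$$n^{1/2}(\hat\theta-\theta_0)\Longrightarrow\mathcal N(0,\Sigma^{-1}V\Sigma^{-1}).$$

*If the entropy bound of Assumption 7 holds instead in $L_2(P_m)$, uniformly in $m$, then (3.1) can be weakened to $mp_m\to\infty$.*

The last sentence is a by-product of the proof. It applies, for instance, when brackets are measured in the supremum norm. The proof is given in Section 5.2.

## 4 Conclusion

Once the excesses are replaced by exact GPD variables, the theorem becomes an ordinary plug-in argument. The tail condition is used only to build the coupling, and (3.1) only to pass from $P_X$ to $P_m$ in an entropy bound. We do not use Assumptions 2, 7 and 12 iii) of HHL, nor their requirement that $u_x(m)$ and $mp_m$ increase with $m$.

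## 5 Appendix

Throughout, $C$ denotes a constant that does not depend on $m$ or $x$, and $m$ is large. Outer expectations are used where needed.

### 5.1 Two preliminary lemmas

**Lemma 5.1.** *Under $P_m$, on an enlarged probability space, there is a standard exponential variable $W$, independent of $X$, such that $E_m[\,|T-W|\mid X]\le C\phi_m$.*

**Proof.** We omit $x$ from the notation. For $\lambda\ge1$ let $\Delta(\lambda)=\log\{\delta(\lambda u)/\delta(u-)\}$, so that

$$P_m(T>t\mid X=x)=e^{-t}\exp\Delta(e^{\gamma t}).$$

Assumption 2 gives $|\log\{\delta(\lambda z)/\delta(z)\}|\le C\phi(z)$ for large $z$ and $1\le\lambda\le2$, and also in the limit $\lambda\uparrow1$. Telescoping,

$$|\Delta(\lambda)|\le C\sum_{0\le j\le\log_2\lambda}\phi(2^ju).$$

Let $\kappa=1/(4\sup\gamma)$. The $j$th term is at most $2^{j\kappa}\phi_m$, so $|\Delta(\lambda)|\le C\phi_m\lambda^\kappa$. The terms also tend to zero uniformly, so $|\Delta(\lambda)|\le1+\kappa\log\lambda$. From $|e^\Delta-1|\le|\Delta|e^{|\Delta|}$ we obtain

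$$\big|P_m(T>t\mid X=x)-e^{-t}\big|\le C\phi_me^{-t/2}.$$

Generate $T$ given $X$, and $W$, by applying their quantile functions to the same uniform variable, independent of $X$. Given $X=x$, the events $\{T>t\}$ and $\{W>t\}$ are nested. The conditional mean of $|T-W|$ is therefore the integral over $t>0$ of the left-hand side above. ∎

We attach such a $W$ to each exceedance, independently, and set $Y^*=y(X,W)$. Let $l_a^*$, $l_{aa}^*$, $l_{ab}^*$ be the derivatives of $l$ at $(\gamma(X),\sigma(X);Y^*)$.

**Lemma 5.2.**

*i) For $(a,b)$ in a compact subset of $(0,\infty)^2$, the function $l(a,b;y(x,t))$ and its derivatives in $(a,b)$ up to order three are $C$-Lipschitz in $t\ge0$ and bounded in absolute value by $Ct$.*

*ii) $l_{aa}^*$ is a function of $(\gamma(X),W)$ alone, and*

$$E_m[l_a^*\mid X]=0,\qquad E_m[\dot g\,l_{ab}^*\mid X]=-\varphi_0(X).$$

**Proof.** Put $L=\log(1+ay/b)$ and $R=1-e^{-L}$. Then $l=-(1+1/a)L$, $a\,\partial_aL=-b\,\partial_bL=R$ and $dR=(1-R)\,dL$. So each function in i) is a linear combination of $L,R,R^2,R^3$ with coefficients continuous in $(a,b)$. Along $y=y(x,t)$, the derivative $\partial_tL=a(\sigma+\gamma y)/(b+ay)$ is bounded, $0\le R\le1$, and $L=R=0$ at $t=0$. This proves i).

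The same rules give

$$l_a=\frac{L-(1+a)R}{a^2},\qquad l_{ab}=\frac{(1+a)R(1-R)-R}{a^2b},$$

and show that $l_{aa}$ depends only on $(a,L)$. At $(\gamma,\sigma;Y^*)$ we have $L=\gamma W$. The conditional means of $L$, $R$ and $R(1-R)$ are thus $\gamma$, $\gamma/(1+\gamma)$ and $\gamma/\{(1+\gamma)(1+2\gamma)\}$. Substitution gives ii). ∎

### 5.2 Proof of Theorem 3.1

Condition (3.1) implies $k\to\infty$. By Assumptions 4 and 6, we may work on an event of probability tending to one on which $\hat g$ and $\hat\sigma$ stay in a fixed compact subinterval of $(0,\infty)$, and $|\nabla\hat g|+|\nabla^2\hat g|\le C$.

**Step 1: passing to exact GPD observations.** Let $M_n^*$ be $M_n$ with $Y$ replaced by $Y^*$. The estimators $\hat g$ and $\hat\sigma$ are still those computed from the original data. Lemmas 5.1 and 5.2 i) give

$$\sup_\theta|\nabla^jM_n-\nabla^jM_n^*|\le C\,\mathbb P_n|T-W|=O_P(\phi_m)=o_P(n^{-1/2}),\qquad j=0,1,2.\tag{5.1}$$

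**Step 2: reduction to the score.** The summands of $M_n^*$ and $\nabla^2M_n^*$ are $l$ and $l_{aa}\nabla\hat g\nabla\hat g^T+l_a\nabla^2\hat g$. By Lemma 5.2 i), they are bounded by $CW$ and are $CW$-Lipschitz in $(\hat g,\nabla\hat g,\nabla^2\hat g,\hat\sigma)$. Removing the hats therefore changes both averages by $o_P(1)$, uniformly in $\theta$.

The resulting averages are Lipschitz in $\theta$ with constant $C\,\mathbb P_nW=O_P(1)$. By Chebyshev's inequality and Assumption 1, they converge at each $\theta$ to the Lipschitz functions $M$ and $\nabla^2M$. Compactness and (5.1) show that $M_n\to M$ and $\nabla^2M_n\to\nabla^2M$ uniformly, in probability.

Since $b^{-1}e^{l(a,b;\cdot)}$ is the GPD density, Jensen's inequality gives $M\le M(\theta_0)$. By Assumption 3 the maximizer is unique, so $\hat\theta\to\theta_0$ in probability. With probability tending to one, the mean value theorem applied to each coordinate now yields

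$$0=\nabla M_n(\hat\theta)=\nabla M_n(\theta_0)+(\Sigma+o_P(1))(\hat\theta-\theta_0).$$

By (5.1), it remains to prove that $n^{1/2}\nabla M_n^*(\theta_0)\Longrightarrow\mathcal N(0,V)$.

**Step 3: expansion of the score.** Taylor's formula and Lemma 5.2 i) give

$$\begin{aligned}\nabla M_n^*(\theta_0)&=\mathbb P_n\big[(\dot g+h_3)\,l_a(\gamma+h_1,\sigma+h_2;Y^*)\big]\\&=\mathbb P_n[\dot g\,l_a^*]+\mathbb P_n\big[\dot g\,l_{aa}^*h_1+\dot g\,l_{ab}^*h_2+l_a^*h_3\big]+O_P(\eta_n^2+\eta_n\eta_n').\end{aligned}\tag{5.2}$$

Step 4 shows that replacing $\mathbb P_n$ by $P_m$ in the middle term costs $o_P(n^{-1/2})$. The three resulting integrals are

$$P_m[\dot g\,l_{aa}^*h_1]=0,\qquad P_m[\dot g\,l_{ab}^*h_2]=-P_m[\varphi_0h_2],\qquad P_m[l_a^*h_3]=0.$$

The first vanishes by Assumption 5, because $l_{aa}^*h_1$ is a function of $(\theta_0^TX,W)$ and $W$ is independent of $X$. The other two follow from Lemma 5.2 ii). By Assumption 4 we may apply Assumption 8 to $\varphi_0$, and we obtain

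$$\nabla M_n^*(\theta_0)=\mathbb P_n\zeta_m+o_P(n^{-1/2}),\qquad \zeta_m=\dot g(X)\,l_a^*-\nu(X,Y)\varphi_0(X)f_m(X).\tag{5.3}$$

**Step 4: replacing $\mathbb P_n$ by $P_m$.** We use the bracketing inequality of van der Vaart and Wellner (1996, Theorem 2.14.2). For an i.i.d. sample from $P$ and a class $\mathcal F$ of measurable functions with envelope $F\in L_2(P)$, it states that

$$E\sup_{f\in\mathcal F}n^{1/2}|(\mathbb P_n-P)f|\le C\int_0^{\|F\|_{L_2(P)}}\sqrt{1+\log N_{[\,]}(\varepsilon,\mathcal F,L_2(P))}\,d\varepsilon,$$

with a universal constant $C$.

Coordinatewise, each of the three products in (5.2) has the form $\xi h$, where $\xi$ is a fixed function of $(X,W)$ with $|\xi|\le CW$. Take $\mathcal F=\{\xi h:h\in\mathcal H,\ \|h\|_\infty\le r\}$, which has envelope $CrW$. Since $W$ is independent of $X$, a bracket $[h^-,h^+]$ for $h$ gives a bracket for $\xi h$ of $L_2(P_m)$-length at most

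$$C\|h^+-h^-\|_{L_2(P_m)}\le Cp_m^{-1/2}\|h^+-h^-\|_{L_2(P_X)}.$$

Conditionally on $n$, and for small $r$, it follows that

$$E\sup_{f\in\mathcal F}n^{1/2}|(\mathbb P_n-P_m)f|\le Cp_m^{-v/4}r^{1-v/2}.\tag{5.4}$$

For $r=k^{-1/4}$ the right-hand side is $C\{m^{-1}p_m^{(v+2)/(v-2)}\}^{(2-v)/8}$, which tends to zero. This settles $h_1$ and $h_2$, whose norms are $o_P(k^{-1/4})$. It also settles $h_3$ when $\eta_n'=o(n^{-1/4})$. For any other $\eta_n'$, the term in $h_3$ is covered by Lemma 5.3 below.

If the entropy bound holds in $L_2(P_m)$, the factor $p_m^{-v/4}$ is absent from (5.4). Any sufficiently slow sequence $r\to0$ then settles all three terms, without (3.1) or Lemma 5.3.

**Step 5: the limit.** The vector $\zeta_m$ has mean $o(k^{-1/2})$ and bounded third moments, by Lemma 5.2 and Assumptions 1 and 8. Given $X=x$, Lemma 5.1 shows that $T-W\to0$ in probability. As $\nu(x,\cdot)$ is almost everywhere continuous, the conditional law of $\zeta_m$ converges to the law of $\tilde\eta(x,y(x,W))$. Integrating against $f_m\to\tilde f$, we find that $\zeta_m$ converges in law to $\tilde\eta(X,Y)$ under $\tilde E$. The bound on third moments gives $\operatorname{Var}\zeta_m\to V$.

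Lyapunov's theorem, applied conditionally on $n\in[k/2,2k]$, yields $n^{1/2}\mathbb P_n\zeta_m\Longrightarrow\mathcal N(0,V)$. With (5.3), this completes the proof. ∎

### 5.3 The case of a slowly converging gradient

HHL treat the term in $h_3$, their $A_{2n}$, by referring to a bound that they derived for errors of order $o(n^{-1/4})$. Their assumptions do not impose this rate on $h_3$. The next lemma needs neither a rate nor an entropy condition, so it also shows that $h_3$ can be omitted from Assumption 7. It uses the stopping rule of Calderón and Zygmund (1952), in the spirit of the adaptive approximation of Birman and Solomjak (1967).

**Lemma 5.3.** *In the setting of Theorem 3.1, $\mathbb P_n[l_a^*h_3]=o_P(n^{-1/2})$.*

**Proof.** Fix a column $e$ of $B$ and put $s=\theta_0^Tx$, $t=e^Tx$. Along the corresponding coordinate $\beta\in\mathbb R$, the error $\hat g-g$ is a function $D(\beta,x)$ that depends on $x$ only through $s+\beta t$. After shifting and rescaling, we may assume that $s\in[0,1)$ and that $\beta$ ranges over $[-1,1]$. By Assumption 1, the $P_m$-density of $(s,t)$ is bounded by a constant $K$.

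Consider all such functions $D$ whose first two derivatives in $\beta$ are bounded by one, and write $\dot D=\partial_\beta D(0,\cdot)$. By Assumption 6 and homogeneity, it suffices to show that $\sup_D|\mathbb P_n[l_a^*\dot D]|=O_P(n^{-1/2})$. We identify an interval $I$, of length $|I|$, with the slab $\{x\in\mathcal X:s\in I\}$. None of the null sets below depends on $D$.

*Local approximation.* Suppose that $P_m(I)\ge4^j|I|^2$. We claim that every $\dot D$ is, almost everywhere on $I$, within $12K4^{-j}$ of an element of a fixed space of dimension at most three. If $4^j<4K$, the zero function will do.

Otherwise put $w=4^j|I|/(4K)$. Over some $s'\in I$, the values of $t$ fill a compact set of Lebesgue measure at least $4w$. So there are three points of $\mathcal X$ over $s'$ whose $t$-coordinates are at least $2w$ apart. For $x$ in the slab with $s\ne s'$, two of them, say $x_1$ and $x_2$, satisfy $|t-t_i|\ge w$. Let $\beta_i=(s'-s)/(t-t_i)$. Then $|\beta_i|\le4K4^{-j}\le1$ and $D(\beta_i,x)=D(\beta_i,x_i)$, and Taylor's formula gives

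$$\big|D(0,x)-D(0,x_i)+\beta_i\{\dot D(x)-\dot D(x_i)\}\big|\le\beta_i^2,\qquad i=1,2.$$

Since $D(0,x_1)=D(0,x_2)$, subtraction yields

$$\Big|\dot D(x)-\frac{(t-t_2)\dot D(x_1)-(t-t_1)\dot D(x_2)}{t_1-t_2}\Big|\le\frac{\beta_1^2+\beta_2^2}{|\beta_1-\beta_2|}\le|\beta_1-\beta_2|+\frac{2|s-s'|}{|t_1-t_2|}\le12K4^{-j}.$$

The approximant is linear in the values of $\dot D$ at the three chosen points, which proves the claim.

*Summation.* For $j\ge0$, let $\mathcal I_j$ be the family of maximal dyadic intervals in $[0,1)$ with $P_m(I)\ge4^j|I|^2$. These intervals cover almost every point, since the dyadic intervals of length $2^{-q}$ that violate the inequality have total mass at most $4^j2^{-q}$. For $j\ge1$, each $I\in\mathcal I_j$ lies in a member of $\mathcal I_{j-1}$, and its dyadic parent violates the inequality. Hence $P_m(I)^{1/2}\le2^{j+1}|I|$, a bound that also holds for $j=0$.

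Let $D_j$ be the approximant of $\dot D$ assembled over $\mathcal I_j$, and let $D_{-1}=0$. Then $\dot D=\sum_{j\ge0}(D_j-D_{j-1})$ almost everywhere. On $I\in\mathcal I_j$, the difference $D_j-D_{j-1}$ is bounded by $C4^{-j}$ and lies in a fixed space of dimension at most six. Take an $L_2(P_m)$-orthonormal basis $(\psi_i)$ of this space and put $N_{j,I}^2=n\sum_i(\mathbb P_n[l_a^*\psi_i])^2$. Given $X$, the variable $l_a^*$ is centred with bounded variance, so $E[N_{j,I}^2\mid n]\le C$. By the Cauchy–Schwarz inequality, almost surely,

$$\sup_Dn^{1/2}|\mathbb P_n[l_a^*\dot D]|\le C\sum_{j\ge0}4^{-j}\sum_{I\in\mathcal I_j}P_m(I)^{1/2}N_{j,I}.$$

The right-hand side has expectation at most $C\sum_j2^{-j}<\infty$. ∎

### 5.4 Discussion of the assumptions

Five points are explicit here and implicit in HHL. The first three fix the meaning of the statement. The last two are regularity conditions that HHL do not print, and that justify steps which their proof takes for granted.

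1. *Free coordinates.* Their Assumption 10 makes the gradient of $g$ in $\mathbb R^d$ orthogonal to $\theta_0$. The Hessian of $M$ in $\mathbb R^d$ is $\tilde E[l_{aa}\nabla g\nabla g^T]$ at $\theta_0$, and is therefore singular. Invertibility of $\Sigma$, and the interiority in their Assumption 5, must refer to $d-1$ coordinates.

2. *Units.* HHL treat $\sigma$ both as the GPD scale of the excess and as a bounded function. With a diverging threshold, this requires the normalization of Section 2.1.

3. *Law of the covariates.* We take $M$ under $\tilde f$, as their equation (7.2) requires. We take the conditional expectation in Assumption 5 under $P_m$, as in their treatment of $A_{422n}$. Brackets are measured under the unconditional law, as in their treatment of $A_{421n}$.

4. *Uniformity of the tail condition.* For fixed $x$ with $c(x)\ne0$, the expansion in Assumption 2 is automatically locally uniform in $\lambda$, and $\phi(\cdot|x)$ is regularly varying with index $\rho(x)\le0$ (Goldie and Smith, 1987). HHL integrate the resulting moment expansions over $x$ with a uniform remainder; see their equation (7.9). Accordingly, we require the limits in Assumption 2 to hold uniformly over all of $\mathcal X$. They are used only in Lemma 5.1.

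5. *Continuity of $\nu$.* The matrix $V$ integrates $\nu$ against the GPD, which is only a weak limit of the law of the excesses. Some regularity is therefore unavoidable. If $Z$ is discrete, one can alter $\nu(x,\cdot)$ off a countable set so as to change $V$ without affecting any printed hypothesis. We use continuity only to prove that $\operatorname{Var}\zeta_m\to V$. It can be replaced by that convergence itself, whose counterpart HHL assert at the end of their proof.
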